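# Competitiveness of Market-Assisted Ensemble Inference: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Y. Zhang, Jiao, Zhu, Lin, and L. Zhang give an online mechanism that buys models in repeated auctions and combines them for inference on a data stream. Their main theorem bounds its competitive ratio through a saddle-point analysis. We replace that analysis with a scalar counting argument: a provider that is no longer needed costs a bounded amount before its fractional purchase reaches zero. The resulting proof is self-contained, needs no Slater condition, and holds on every run of the randomized mechanism. The original statement leaves two constants unspecified, and we prove it with explicit values. With the values in the original appendix it is false in general. We prove that version with two additive corrections and show that neither can be omitted. We also show that the ensemble must use the forecaster analyzed in that appendix, which differs from the printed pseudocode.**

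***Index Terms*—Ensemble Learning, Auction, Online Optimization, Competitive Ratio, Dynamic Regret.**

## I. Introduction

A cloud service that answers inference requests can cope with a drifting data stream by buying pretrained models and combining their predictions. The mechanism of [1] does this online. It switches its hosted models lazily, selects bids by a primal-dual method with randomized rounding, and weights the models exponentially. The main result, [1, Theorem 4], states that the social cost is at most $\max\{r_1,r_2\}$ times an offline benchmark, where $r_1$ accounts for the inference loss and $r_2$ for all other costs.

Proving this result involves two challenges.

The first is the bidding cost. The budget couples the providers, and the participation constraint couples the time slots. Following [2], the existing proof bounds the dual variables by contradiction under a Slater condition. It then combines strong convexity, a dual drift inequality, and a telescoping estimate for a moving comparator. With the accompanying fit bound, this takes two lemmas and 28 numbered formulas, and it controls the cost only in expectation.

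The other challenge is the statement itself. The factor $r_2$ contains constants $\rho$ and $\mathcal R^T$ that receive values only in the appendix of [1]. The derivation there leaves the last download unpaid and treats the cost of a per-slot comparator as a lower bound on the offline optimum. Both steps can fail, and so can the resulting inequality.

In this paper, we observe that the comparator of [1] is integral, so it buys every provider that is hosted or has a positive participation threshold. The mechanism can overspend only on the remaining providers, whose dual variables are identically zero. Their fractional purchases fall by at least the step size times the price until they reach zero. Counting these descents gives the regret bound, with no primal-dual potential.

We obtain the following results: (i) the regret and fit bounds of [1, Theorem 1], under fewer assumptions; (ii) the loss bound of [1, Theorem 3], by a known short argument that we give in full; (iii) the competitive ratio of [1, Theorem 4] against the true offline optimum, both with constants that depend only on the costs and with the original constants corrected. Our proofs invoke no result of [1] or [2]. Section V shows why the corrections and our reading of the mechanism are necessary. Payments cancel in the social cost, so we do not treat the economic properties of the auctions.

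## II. Model and Problem Formulation

### A. System Modeling

There are $N$ model providers and $T$ time slots. Table I lists the notation. All costs are non-negative.

TABLE I: NOTATIONS

| Symbol | Description |
|---|---|
| $c_n^t,\ u_n^t,\ v_n^t$ | Price, download cost, and hosting cost of model $n$ |
| $e^t$ | Hosting cost of the service's own model |
| $\Delta_n^t\in\{0,1\}$ | Equals 1 if model $n$ is unchanged since slot $t-1$ |
| $Q^t,\ W\ge1$ | Most models bought; fewest models hosted |
| $\phi_n\in[0,1]$ | Participation threshold of provider $n$ |
| $x_n^t,\ y_n^t,\ z^t\in\{0,1\}$ | Buy model $n$; host model $n$; host the own model |
| $M^t,\ I^t$ | Number of samples; number of models the mechanism hosts |

**Costs:** Define the bidding and hosting costs
$$f^t(x)=\sum_n c_n^tx_n,\qquad H^t(y,z)=\sum_n y_n\big(v_n^t+u_n^t(1-\Delta_n^t)\big)+e^tz.$$
The non-switching and switching costs in slot $t$ are
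$$C_{-SC}^t=f^t(x^t)+H^t(y^t,z^t),\qquad C_{SC}^t=\sum_n\Delta_n^tu_n^t[y_n^t-y_n^{t-1}]^+.$$

**Ensemble Learning:** For each sample, the service predicts a convex combination of the hosted models' predictions. Its total squared loss in slot $t$ is $C_L^t$. As in the appendix of [1], each model's loss on each sample lies in $[0,1]$.

### B. Problem Formulation

The problem $\mathbb P_0$ is to minimize the social cost $\sum_t(C_{-SC}^t+C_{SC}^t+C_L^t)$ subject to
$$\sum_ny_n^t+z^t\ge W,\qquad \sum_nx_n^t\le Q^t,\qquad x^t\ge y^t,\qquad \frac1T\sum_tx^t\ge\phi.$$
Every feasible hosting decision therefore lies in
$$Y^t=\Big\{(y,z)\in\{0,1\}^{N+1}:\ \sum_ny_n\le Q^t,\ \ \sum_ny_n+z\ge W\Big\}.$$

We write $(\bar x^t,\bar y^t,\bar z^t)$ for the mechanism's decisions, and from now on $C_{-SC}^t$, $C_{SC}^t$, and $C_L^t$ denote its costs. A *run* is an outcome of its random choices. Like [1], we assume that $\mathbb P_0$ is feasible and that the mechanism is well defined, so $(\bar y^t,\bar z^t)\in Y^t$. Algorithms keep their numbers from [1].

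## III. Bid Selection

### A. Algorithms 1 and 2: Fractional Bids and Rounding

Algorithm 1 has step sizes $\gamma,\eta>0$ and starts from $\lambda^1=0$. We take $\tilde x^1=\bar y^1$, since [1] leaves this point open. The algorithm sets
$$\lambda^{t+1}=[\lambda^t+\eta(\phi-\tilde x^t)]^+,\qquad \pi^t=\tilde x^t+\gamma(\lambda^{t+1}-c^t).\tag{1}$$
After completing the square, its primal step says that $\tilde x^{t+1}$ is the Euclidean projection of $\pi^t$ onto $\{x:\bar y^s\le x\le\mathbf 1,\ \sum_nx_n\le Q^s\}$. Equation (6) of [1] has $s=t$, while its Algorithm 4 suggests $s=t+1$. Our proofs cover both.

The projection is
$$\tilde x_n^{t+1}=\min\big\{1,\ \max\{\bar y_n^s,\ \pi_n^t-\tau\}\big\},\tag{2}$$
where $\tau\ge0$ is the least value for which this vector meets the budget. Indeed, the vector minimizes $\frac12\|x-\pi^t\|^2+\tau\sum_nx_n$ over the box, and by continuity the budget is tight if $\tau>0$.

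Algorithm 2 rounds $\tilde x^t$ to $\bar x^t\in\{0,1\}^N$. We allow any rounding that is unbiased given $\tilde x^t$, the guarantee on which [1] also relies. In particular, a zero coordinate is rounded to zero.

### B. Regret and Fit Analysis

Let $x_n^{t*}=1$ if $\phi_n>0$ or $\bar y_n^t=1$, and let $x_n^{t*}=0$ otherwise. This is the smallest binary vector that dominates $\phi$ and $\bar y^t$. Definition 1 of [1] minimizes $f^t$ over such vectors within the budget. It thus presupposes $\sum_nx_n^{t*}\le Q^t$, and its minimum is $f^t(x^{t*})$.

**Definition 1 (Dynamic Regret and Dynamic Fit)**
$$\mathrm{Reg}^T=E\sum_t\big(f^t(\bar x^t)-f^t(x^{t*})\big),\qquad \mathrm{Fit}^T=\Big\|\Big[E\sum_t(\phi-\bar x^t)\Big]^+\Big\|.$$

Let $w^t$ be any minimizer of $f^t$ over the $w\in[0,1]^N$ that dominate $\phi$ and $\bar y^t$. This includes the fractional minimizers of [1]. Put $V=\sum_{t\ge2}\|w^t-w^{t-1}\|$. Let $R=\sqrt N$ be the diameter of the cube, let $F\ge\max_t\|c^t\|$, and let $G$ bound $\|\phi-x\|$ on the cube. The regret constant in the appendix of [1] is
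$$\mathcal R_0^T=\frac{RV}{\gamma}+\frac{R^2}{2\gamma}+\frac{\gamma F^2T}{2}+\frac{\eta G^2(T+1)}{2}.$$
We have omitted its term for the variation of the constraint $\phi-x$, which is zero.

**Theorem 1** *(i) On every run,*
$$\sum_t\big(f^t(\bar x^t)-f^t(x^{t*})\big)\le\min\big\{RV(1/\gamma+F),\ \mathcal R_0^T\big\}.$$
*(ii) If $\sum_nx_n^{t*}\le Q^t$ always holds, then $\mathrm{Fit}^T\le R\big(1+F/\eta+2/(\gamma\eta)\big)$.*

*Proof.* See Appendix A. □

With the step sizes $\gamma=\eta=T^{-1/3}$ of [1], the fit is $O(T^{2/3})$ and the regret is $O(E[V]\,T^{1/3})$. With $\gamma=\eta=1$, the fit is $O(1)$ and the regret is $O(E[V])$. The latter choice gives both $O(T^{2/3})$ bounds of [1, Theorem 1] under the hypothesis $V=o(T^{2/3})$ made in its proof.

Our argument uses the integrality of the comparator. It does not give the intermediate estimate of [1] against $w^t$, which none of the theorems needs.

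## IV. Model Hosting and Ensemble Learning

### A. Algorithm 4: Lazy Switching

Algorithm 4 has a parameter $k>0$. It selects a minimizer of $H^t$ over $Y^t$ in slot 1, and it may do so again once the non-switching cost since the last switch reaches $k$ times the cost of that switch. Let $1=t_1<\dots<t_J$ consist of slot 1 and the later slots in which $\bar y$ changes. Then $C_{SC}^t=0$ in all other slots, and
$$k\,C_{SC}^{t_j}\le\sum_{t_j\le t<t_{j+1}}C_{-SC}^t\qquad(j<J).\tag{3}$$
The last switch is not covered by (3). Its unpaid part is
$$S=\Big[C_{SC}^{t_J}-\frac1k\sum_{t\ge t_J}C_{-SC}^t\Big]^+\ \le\ U:=\max_t\sum_n\Delta_n^tu_n^t.$$

### B. Algorithm 5: Exponential Weights

Within slot $t$, let $\ell_{i,m}$ be the loss of hosted model $i$ on sample $m$, and let $L_{i,m}=\sum_{j\le m}\ell_{i,j}$. The weights for sample $m$ are
$$\alpha_{i,m}\propto\exp(-\mu_mL_{i,m-1}),\qquad \mu_m=\sqrt{8\ln I^t/m}.\tag{4}$$
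This is the forecaster of [3, Section 2.3], whose guarantee is the one that [1] invokes. Section V-B treats the different update in the pseudocode of [1].

### C. Loss and Competitiveness Analysis

Let $C_L^{t*}$ be the loss in slot $t$ of the best single model that the mechanism hosts. Let $D$ be the cost, excluding loss, of an offline optimum of $\mathbb P_0$. Write $C$ for the mechanism's social cost and $C^*=D+\sum_tC_L^{t*}$ for the benchmark. As in [1], assume $\sum_tC_L^{t*}\ge1/\theta_1>0$ and $D\ge1/\theta_2>0$, and put
$$r_1=1+\theta_1\Bigg(2\sqrt{\sum_t\frac{M^t}2\sum_t\ln I^t}+\sqrt{\frac T8\sum_t\ln I^t}\Bigg),\qquad r_2=\rho\Big(1+\frac1k\Big)\big(\mathcal R^T\theta_2+1\big).$$

**Theorem 2** *On every run, $\sum_tC_L^t\le r_1\sum_tC_L^{t*}$.*

*Proof.* See Appendix B. □

We use two values of $\rho$, each under the assumption that its denominators are positive. With the inner extrema taken over $(y,z)\in Y^t$, they are
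$$\rho_1=\max_t\frac{f^t(\mathbf 1)+\max H^t(y,z)}{\min\big(f^t(y)+H^t(y,z)\big)},\qquad \rho_0=\max_t\frac{f^t(\bar x^t)+\max H^t(y,z)}{f^t(\bar x^t)+\min H^t(y,z)}.$$
The second is the value in the appendix of [1]. That appendix compares the mechanism with the per-slot cost
$$B=\sum_t\Big(f^t(x^{t*})+\min_{Y^t}H^t\Big).$$

**Theorem 3** *On every run, $C\le\max\{r_1,r_2\}\,C^*$ for each of the following choices:*

*(a) $\rho=\rho_1$ and $\mathcal R^T=U$;*

*(b) $\rho=\rho_0$ and $\mathcal R^T=\mathcal R_0^T+S+[B-D]^+$.*

*Proof.* See Appendix C. □

Part (a) is [1, Theorem 4] with explicit constants that depend on neither the run, the samples, nor the step sizes. Part (b) retains the original constants, which may depend on the run. The proof in [1] takes $S=0$ and $B\le D$ for granted. Whenever these hold, part (b) gives exactly the ratio claimed there.

## V. Discussions

### A. Necessity of the Corrections

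Let $N=W=Q^t=k=1$, $\phi=0$, $v^t=1$, $e^t=3$, $\Delta^t=1$, $\bar y^0=0$, and $\gamma=\eta=T^{-1/3}$. Let the price $c$ and the download cost $u$ be constant, and take $\theta_2=1/D$. The mechanism always buys and hosts the provider's model alone. Hence $r_1=1$, $\rho_0\le4$, and $V=0$. Also $\mathcal R_0^T=O(T^{2/3})$, independently of $u$ and the samples. In the first two examples, each slot has one sample, on which both models lose 1.

- **The term $[B-D]^+$ cannot be omitted.** Take $c=100$ and $u=0$. Then $S=0$, $C=102T$, and $C^*=4T$. Without the term, the claimed ratio is at most $8+o(1)$.
- **The term $S$ cannot be omitted.** Take $T=c=1$ and $u\ge2$. Then $B=2<D=3$, $C=u+3$, and $C^*=4$. Without the term, the claimed ratio does not depend on $u$.
- **The best model must be one that the mechanism hosts.** The proof in [1] uses this meaning, but a remark after its Theorem 4 refers to the offline ensemble. Take $T=c=1$, $u=0$, and $M\ge3$ samples. On each sample, let the provider's model lose 1 and the own model lose $1/M$. The benchmark in that remark is 4, while $C=M+2$ and the ratio does not depend on $M$.

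### B. The Printed Weight Update

The pseudocode of Algorithm 5 in [1] uses weights proportional to $\exp(-\sum_{j<m}\mu_j\ell_{i,j})$. These agree with (4) for a constant rate, but with the decreasing rate they invalidate the theorem.

Take $T=N=1$ and $W=2$, so that both models are hosted. There are $2q^4$ samples, all with label 0. Model 2 predicts 1 on the first $q^2$ samples, model 1 predicts 1 on the last $q^3$, and all other predictions are 0. The sum of $j^{-1/2}$ is at least $q$ over the first block and at most $q$ over the last. Model 1 therefore keeps weight at least $1/2$ throughout the last block.

The ensemble loses at least $q^3/4$, while the best model loses $q^2$. With $\theta_1=q^{-2}$ we have $r_1<3$, yet $C/C^*\to\infty$. No values of $\rho$ and $\mathcal R^T$ determined by the costs can repair this.

## VI. Related Work

The relevant work falls into three groups.

**Long-Term Constraints:** Chen, Ling, and Giannakis [2] introduced the saddle-point method and the analysis that [1] follows. Yu and Neely [4] obtained constant constraint violation with a different algorithm. Yu, Lee, and Lee [5] studied constrained online optimization without Slater's condition. Neely [6] bounded queues deterministically by showing that they cannot grow above a threshold, an idea that we borrow for the fit.

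These works address general constraints and costs. Our regret argument is shorter because it uses the non-negative linear prices, the integral comparator, and the explicit projection (2). Splitting time where a comparator changes is standard, but we know of no earlier use of this counting argument for the mechanism of [1].

**Lazy Switching:** L. Zhang et al. [7] analyzed an online lazy migration algorithm that charges each switch to subsequent non-switching costs and compares those costs through a max-to-min ratio.

Step I of Appendix C and the proof of Theorem 3(a) adapt that argument, with the last switch accounted for.

**Exponential Weights:** Cesa-Bianchi and Lugosi [3] proved the bound quoted in [1]. Chernov and Zhdanov [8] and Chernov [9] gave a shorter proof with a better constant. De Rooij et al. [10] used the monotonicity of the mix loss in the learning rate. Orabona and Pál [11] showed that mirror descent with varying step sizes can have linear regret.

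Appendix B is the argument of [8], [9] in the form used in [10], and we claim no novelty for it. The example in Section V-B is an instance of the phenomenon in [11].

## VII. Conclusion

The competitive ratio of [1] needs no saddle-point analysis. It follows from the switching rule, the standard estimate for exponential weights, and a one-dimensional bound on the money spent on unneeded providers. This route gives a guarantee on every run and identifies the two terms missing from the original constants.

## Appendix

### A. Proof of Theorem 1

If $\phi_n=0$, then (1) gives $\lambda_n^t=0$ for all $t$.

**Step I (the cost of one gap):** A *gap* of provider $n$ is a maximal interval of slots on which $x_n^{t*}=0$. Outside its gaps, $\bar x_n^t\le1=x_n^{t*}$. The left side of (i) is therefore at most the total spent in gaps.

In a gap, $\phi_n=0$ and $\bar y_n^t=0$. For consecutive slots of the gap, (2) gives
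$$\tilde x_n^{t+1}\le[\tilde x_n^t-\gamma c_n^t]^+.\tag{5}$$
Call the gap *paid* if $c_n^t\bar x_n^t>0$ in one of its slots. Let $a$ be the first slot of a paid gap, and let $b$ be its last slot with $\tilde x_n^b>0$. By (5), $\tilde x_n$ is positive throughout $[a,b]$, and
$$\gamma\sum_{a\le t<b}c_n^t\le\tilde x_n^a-\tilde x_n^b\le1.$$
Nothing is bought from $n$ in the gap after $b$. So the gap costs at most
$$\frac1\gamma+c_n^b.\tag{6}$$

**Step II (the number of gaps):** Let provider $n$ have $d_n$ paid gaps, and put $\sigma_n=\sum_{t\ge2}|w_n^t-w_n^{t-1}|$. By Cauchy–Schwarz, $\sum_n\sigma_n\le RV$.

A gap starting in slot 1 is not paid, by $\tilde x^1=\bar y^1$ and (5). Each paid gap is thus preceded by a slot in which $\bar y_n=1$, and hence $w_n=1$. It also contains a slot with a positive price, where $w_n=0$. Consequently $\sigma_n\ge2d_n-1$. As $d_n$ is an integer and $\sigma_n\ge0$, this yields
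$$d_n\le\sigma_n,\qquad \tfrac32d_n\le\sigma_n+\tfrac12.$$

The first inequality and (6) give the bound $RV(1/\gamma+F)$. For the other bound, use $c_n^b\le\frac1{2\gamma}+\frac\gamma2(c_n^b)^2$ in (6). Distinct gaps have distinct pairs $(n,b)$, so their total cost is at most
$$\frac3{2\gamma}\sum_nd_n+\frac\gamma2\sum_t\|c^t\|^2\le\frac{RV}\gamma+\frac{R^2}{2\gamma}+\frac{\gamma F^2T}2\le\mathcal R_0^T.$$
This proves (i). Any other starting point in the cube adds at most one paid gap per provider, and hence at most $N(1/\gamma+F)$ to each bound.

**Step III (the fit, not needed for Theorem 3):** If $\phi_n=0$, then $\pi_n^t\le1$, so setting $\tau=1$ in (2) sends coordinate $n$ to $\bar y_n^s$. The resulting vector is at most $x^{s*}$ and meets the budget. The actual threshold therefore satisfies $\tau\le1$.

Now fix any $n$. If $\lambda_n^{t+1}\ge F+2/\gamma$, then $\pi_n^t\ge2$. Hence $\tilde x_n^{t+1}=1$, and the next update does not increase $\lambda_n$. Since $\lambda_n^1=0$ and each update adds at most $\eta$, we always have $\lambda_n^t\le F+2/\gamma+\eta$. Summing (1),
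$$\sum_t(\phi_n-\tilde x_n^t)\le\frac{\lambda_n^{T+1}}\eta\le1+\frac F\eta+\frac2{\gamma\eta}.$$
Take expectations, use $E\bar x^t=E\tilde x^t$, and take the norm of the positive part. This proves (ii). □

### B. Proof of Theorem 2

Fix a slot with $I=I^t\ge2$ and $M=M^t\ge1$. In any other slot, $C_L^t=C_L^{t*}$. Let $\hat\ell_m$ be the ensemble's loss on sample $m$, and define
$$\Phi_m(\mu)=-\frac1\mu\ln\Big(\frac1I\sum_ie^{-\mu L_{i,m}}\Big).$$
Then $\Phi_0=0$ and $\Phi_M(\mu)\le C_L^{t*}+(\ln I)/\mu$. Also, $\Phi_m$ is non-increasing in $\mu$, because $e^{-\Phi_m(\mu)}$ is a power mean of order $\mu$.

With the weights (4) held fixed, let $\psi(\mu)=\ln\sum_i\alpha_{i,m}e^{-\mu\ell_{i,m}}$. We have $\psi(0)=0$, and $\psi'(0)=-\sum_i\alpha_{i,m}\ell_{i,m}\le-\hat\ell_m$ by convexity of the squared loss. Moreover, $\psi''$ is the variance of a $[0,1]$-valued variable, so $\psi''\le1/4$. Taylor's theorem gives Hoeffding's estimate
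$$\hat\ell_m-\frac{\mu_m}8\le-\frac{\psi(\mu_m)}{\mu_m}=\Phi_m(\mu_m)-\Phi_{m-1}(\mu_m).$$
For $m\ge2$ we have $\Phi_{m-1}(\mu_m)\ge\Phi_{m-1}(\mu_{m-1})$, so the sum over $m$ telescopes. Using $\sum_{m\le M}m^{-1/2}\le2\sqrt M$,
$$C_L^t-C_L^{t*}\le\frac{\ln I}{\mu_M}+\frac18\sum_m\mu_m\le3\sqrt{\frac{M\ln I}8}\le2\sqrt{\frac M2\ln I}.$$
Sum over $t$ and apply Cauchy–Schwarz. The total excess is at most $(r_1-1)/\theta_1\le(r_1-1)\sum_tC_L^{t*}$. □

### C. Proof of Theorem 3

Let $A=\sum_tC_{-SC}^t$.

**Step I (switching):** Summing (3) and adding the last switch gives
$$\sum_tC_{SC}^t\le\frac Ak+S.\tag{7}$$

**Step II (non-switching cost):** We claim that in both cases
$$A\le\rho\,(D+\mathcal R^T-S).\tag{8}$$

In case (a), the mechanism's non-switching cost in slot $t$ is at most the numerator in the definition of $\rho_1$. The offline optimum has $(y^t,z^t)\in Y^t$ and $x^t\ge y^t$, so it pays at least the denominator. Hence $A\le\rho_1D$, and (8) follows from $S\le U$.

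In case (b), the definition of $\rho_0$ and Theorem 1(i) give
$$A\le\rho_0\sum_t\Big(f^t(\bar x^t)+\min_{Y^t}H^t\Big)\le\rho_0(\mathcal R_0^T+B)\le\rho_0\big(D+\mathcal R_0^T+[B-D]^+\big),$$
which is (8).

**Step III (conclusion):** Since $\rho\ge1$ and $\theta_2D\ge1$, (7) and (8) yield
$$A+\sum_tC_{SC}^t\le\Big(1+\frac1k\Big)A+S\le\rho\Big(1+\frac1k\Big)(D+\mathcal R^T)\le r_2D.$$
Adding Theorem 2,
$$C\le r_2D+r_1\sum_tC_L^{t*}\le\max\{r_1,r_2\}\,C^*.\qquad\square$$
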